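# SlimSplice: Clustering Slimmable Models by Cosine Distance Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated training of a slimmable neural network (SNN), devices upload models of different, nested widths. FedSNN clusters these models heuristically, comparing each with the matching sub-model of a centroid by cosine similarity. We ask whether this clustering problem can be approximated at all, and show that it can when cluster sizes are unconstrained. Given $N$ nonzero models with at most $d$ parameters and any $k$, our deterministic algorithm finds at most $k$ centroids whose total cosine distance is at most $C\cdot\mathrm{OPT}+\varepsilon$. It uses $\mathrm{poly}(N,d,\log(1/\varepsilon))$ arithmetic operations. The constant $C$ is very large but absolute, and in particular does not depend on the number of widths. The additive term is necessary because the optimum need not be attained. In contrast, FedSNN also asks every cluster to contain at least as many devices as there are widths. With this rule, and with the number of widths part of the input, no approximation factor is possible unless P = NP.

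**Index Terms**—*Slimmable neural network, Federated learning, Spherical k-means, Missing entries, Approximation algorithms*

## 1 Introduction

An SNN [1] is one model that can be run at several nested widths. In FedSNN, Xu *et al.* [2] train such a model over devices of unequal capacity. To expose every width to every kind of data, their server first clusters the devices by their uploaded models and then spreads the widths over each cluster. A narrow model is compared, by angle, only with the corresponding part of a centroid. The clusters come from an alternating heuristic, and the underlying optimization problem is not analyzed.

This problem falls outside the usual theory of clustering. Two very different wide models can both agree perfectly with one narrow model, so the triangle inequality fails. For Euclidean clustering with arbitrary missing coordinates, even deciding whether the optimum is zero is NP-hard [3]. The approximation schemes of [4]–[6] take time exponential in the number of clusters and in the number of missing coordinates per point, and a narrow model misses most coordinates. Cosine distance adds a further difficulty, since every width normalizes the centroid differently.

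We therefore ask: *can models of nested widths be clustered by cosine distance nearly optimally, and must the guarantee deteriorate as widths are added?* We know of no earlier guarantee for this objective with more than one width. Our contributions are as follows:

- We give an algorithm, SlimSplice, that achieves $C\cdot\mathrm{OPT}+\varepsilon$ with at most $k$ clusters of unconstrained size. The constant $C$ is independent of $k$, the dimension and the number of widths (Theorem 1).
- We deduce the same type of guarantee for Euclidean $k$-means with arbitrarily many nested patterns of missing entries (Corollary 1).
- We show that FedSNN's minimum cluster size makes the cosine problem NP-hard to approximate within any factor when the number of widths is part of the input (Theorem 2).

Our constant is far too large for practical use, and we make no claim about training accuracy.

Section 2 defines the problem, and Section 3 outlines the algorithm. Sections 4 and 5 give its design and analysis. Section 6 proves the lower bounds, Section 7 discusses related work, and Section 8 concludes.

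## 2 Background and Motivation

### 2.1 Background on SNN and Device Clustering

Let $\Gamma_1,\dots,\Gamma_M$ be distinct nested masks on $\mathbb R^d$, viewed as coordinate projections, with $\Gamma_M=I$. Write $\|u\|_m=\|\Gamma_m u\|$. Device $n\in\{1,\dots,N\}$ uploads a nonzero model $w_n$ of width $m_n$, padded with zeros, and we put $x_n=w_n/\|w_n\|$. Its cosine distance to a centroid $c$, and the cost of a centroid set $\mathcal C$, are

$$\delta_n(c)=1-\frac{\langle x_n,c\rangle}{\|c\|_{m_n}},\qquad \mathbb D(\mathcal C)=\sum_{n=1}^N\min_{c\in\mathcal C}\delta_n(c).\tag{1}$$

We set $\delta_n(c)=1$ if $\|c\|_{m_n}=0$. This is objective (6) of [2], with the similarity written as a distance so that minimizing it groups similar models. For $1\le k\le N$, let OPT be the infimum of $\mathbb D(\mathcal C)$ over $|\mathcal C|\le k$. Arithmetic operations, comparisons and square roots have unit cost.

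It is convenient to work with sines. Let $\sigma_m(u,u')$ be the sine of the angle between $\Gamma_m u$ and $\Gamma_m u'$ if both are nonzero and the angle is acute. Otherwise let it be 1. The *error* $e_n(c)=\sigma_{m_n}(x_n,c)$ satisfies

$$e_n(c)^2/2\le\delta_n(c)\le 2e_n(c)^2.\tag{2}$$

The *cone* $B=(n,\rho)$ is the set $\{c:e_n(c)\le\rho\}$. It has radius $\rho$ and width $m(B)=m_n$, and $tB$ denotes $(n,t\rho)$. Its *size at* $c$ is

$$|B|_c=\rho\,\|c\|_{m_n}.$$

Ratios of sizes at $c$ do not change when $c$ is rescaled.

### 2.2 Challenges for Clustering Nested Models

**Choice of Centroids.** Take the models $(1,*)$ and $(0,1)$, where $*$ marks a missing entry, and let $k=1$. Either padded model costs 1 as a centroid. Their region-wise average $(1/2,1)$, which FedSNN uses when local iterations are equal, costs more than $0.1$. Yet the cost of $(t,1)$ tends to 0 as $t\downarrow0$. Good centroids must therefore be assembled from rescaled pieces. Here OPT $=0$ is not attained, so an additive error is unavoidable.

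**No Common Scale.** For small $t>0$, the models $(t,1)$ and $(t^2,1)$ are almost parallel, and both have distance zero from $(1,*)$. Normalizing them to agree with $(1,*)$ moves them far apart. We will therefore compare two cones only through their sizes at a common vector.

## 3 Overview of SlimSplice

The algorithm has four steps.

❶ A linear program produces a fractional solution: finitely many candidate centroids, called *atoms*, of total mass $k$.

❷ We select certain cones as *nodes*. *Anchors* hold a unit of mass and must be visited. *Bundles* hold less and may be skipped at a cost.

❸ Each atom passes through its nodes in order of size. This defines a fractional flow, which we replace by an integral minimum-cost flow.

❹ Each of the resulting $k$ paths may change atoms at its nodes. We splice these atoms into one centroid.

A splice can damage the part of a centroid that an earlier node matched to some device. The main task is to make the flow pay for every such event at a constant multiple of the fractional cost.

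## 4 Algorithm Design

Fix a small power of two $\rho_0$, and put

$$\mathcal R=\{\rho_0,2\rho_0,4\rho_0,\dots,1\},\qquad\Lambda=2^{10},\qquad\kappa=\Lambda^{12}.$$

### 4.1 Fractional Clustering

Form an acyclic graph on the cones $(n,\rho)$ with $\rho\in\mathcal R$. Include an arc $(n,\rho)\to(n',\rho')$ if $m_n<m_{n'}$ and some $\lambda>0$ satisfies

$$\lambda\rho\le\rho'/2,\qquad\|\lambda x_n-x_{n'}\|_{m_n}\le3\rho'.\tag{3}$$

Store one such $\lambda$ with the arc. Add a source of width 0 with arcs to all cones and to a sink, and join all cones to the sink.

Each source–sink path defines a vector $y$. Start with $y=x_n$ at its first cone $(n,\rho)$. Along each arc $(n,\rho)\to(n',\rho')$, update

$$y\leftarrow\lambda\Gamma_{m_n}y+(I-\Gamma_{m_n})x_{n'}.$$

For the direct source–sink arc, use $y=x_1$.

An arc from $B$ to $(n',\rho')$ *serves* the cone $(i,\varrho)$ if $m(B)<m_i\le m_{n'}$, $\|x_{n'}\|_{m_i}>0$, and

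$$e_i(x_{n'})+6\rho'/\|x_{n'}\|_{m_i}\le\varrho.\tag{4}$$

By linear programming, find a flow of value $k$ that minimizes $\sum_i\sum_{\varrho\in\mathcal R}\varrho^2(1-f_{i,\varrho})^+$, where $f_{i,\varrho}$ is the flow on the arcs serving $(i,\varrho)$. Decompose it into polynomially many paths. Their vectors are the atoms, and their flow values define a measure $\mu$ of mass $k$. Put

$$z_n(\rho)=\bigl(1-\mu(n,\rho)\bigr)^+,\qquad\Phi=N\rho_0^2+\sum_n\sum_{\rho\in\mathcal R}\rho^2z_n(\rho).$$

Let $h_n$ and $R_n$ be the least $\rho\in\mathcal R$ with $\mu(n,\rho)\ge1/2$ and $\mu(n,\rho)\ge1$, respectively. Write $S_n=(n,R_n)$.

### 4.2 Node Selection

Every node $v$ has a cone $A_v$, with radius $\rho_v$ and width $b_v$.

**Anchors.** Device $a$ *dominates* device $n$ if

$$m_a\ge m_n,\qquad x_a\in\kappa S_n,\qquad R_a\le|\kappa S_n|_{x_a}.$$

Every device dominates itself. Scan the devices with $R_n\le\Lambda^{-13}$ by decreasing width, breaking ties by increasing $R_n$. If no earlier anchor dominates $n$, make $n$ an anchor with cone $2S_n$.

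**Bundles.** Two cones $A,A'$ *conflict* if $2A\cap2A'$ contains an atom or a model $x_n$ at which the sizes of $A$ and $A'$ are within a factor $\Lambda^2$. The *candidates* are the cones $(n,\rho)$ with $\rho\in\mathcal R$, $\rho\ge2h_n$ and $\Lambda^3\rho<R_n$. Scan them by increasing width, and make each a bundle unless it conflicts with an existing node.

All nodes have $\rho_v\le\Lambda^{-3}$, and bundles satisfy

$$\mu(\tfrac12A_v)\ge\tfrac12,\qquad\mu(\Lambda^3A_v)<1.\tag{5}$$

**Tracking.** Put $r_{v,n}=|A_v|_{x_n}/\Lambda$ and $T_{v,n}=(n,r_{v,n})$. Node $v$ *tracks* device $n$, with radius $r_{v,n}$, if

$$m_n\ge b_v,\qquad x_n\in2A_v,\qquad r_{v,n}\ge h_n.$$

Thus every tracking cone has mass at least $1/2$.

**Atom Sets.** Each node receives a set $F_v$ of atoms and a set of *members*. For a bundle, $F_v$ consists of all atoms in $A_v$, and all tracked devices are members.

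For an anchor, call two tracked devices *linked* if their tracking cones share an atom. Lemma 5 shows that this is an equivalence relation. For a class $K$, let $U_K$ be the set of atoms in its tracking cones, and let $\omega(K)=\sum_{n\in K}r_{v,n}^2$. Among the classes for which $U_K$ meets $\frac12A_v$, choose $K$ with the largest $\omega(K)$, or $K=\emptyset$ if there is none. The members are the devices in $K$.

The anchor's set $F_v$ consists of $U_K$ together with *filler* atoms from $\frac12A_v\setminus U_K$, of total mass $1-\mu(U_K)$. If necessary, split an atom into two copies to obtain exactly this mass.

### 4.3 Flow Rounding and Splicing

Build a second network, whose vertices are the nodes, a source and a sink. For each atom $c$, sort the nodes with $c\in F_v$ by increasing $|A_v|_c$. Join the source, these nodes and the sink in this order by arcs labeled $c$. A flow is *feasible* if it has value $k$, at most one unit passes each node, and exactly one unit passes each anchor.

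For an integral flow, a device $n$ tracked by $v$ is *charged* $r_{v,n}^2$ in either of two cases:

- $n$ is a member, and no flow leaves $v$ on an atom of $T_{v,n}$;
- $n$ is not a member, and flow enters $v$ on an atom of $T_{v,n}$.

The total charge is an affine function of the flow. Compute an integral feasible flow of minimum charge [7]. The network is acyclic by Lemma 6, so this flow consists of $k$ paths.

Consider a path with nodes $v_1,\dots,v_L$ and arc labels $c_0,\dots,c_L$. Put $y_0=c_0$. For $i=1,\dots,L$, do the following.

1. Put $s_i=|A_{v_i}|_{c_{i-1}}$.
2. Let $q_i$ be the largest width $q$ with $\min_{\lambda\ge0}\|c_{i-1}-\lambda c_i\|_q\le2s_i$.
3. Replace $c_i$ by $\lambda c_i$, where $\lambda$ is the minimizer at width $q_i$.
4. Put $y_i=\Gamma_{q_i}y_{i-1}+(I-\Gamma_{q_i})c_i$.

The centroid of the path is $y_L$.

## 5 Theoretical Analysis

We first establish the geometry of cones. We then analyze the four steps in order and combine them in Theorem 1.

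**Lemma 1.**

(a) *The function $\sigma_m$ is symmetric and satisfies the triangle inequality.*

(b) *We have $\|u\|_m\sigma_m(u,u')=\min_{\lambda\ge0}\|u-\lambda u'\|_m$. This quantity is nondecreasing in $m$ and 1-Lipschitz in $u$ for $\|\cdot\|_m$.*

(c) *If $b\le m$ and $\|u\|_m,\|u'\|_m>0$, then $\|u\|_b/\|u\|_m$ and $\|u'\|_b/\|u'\|_m$ differ by at most $2\sigma_m(u,u')$.*

*Proof.* For (a), the function $\theta\mapsto\sin\min(\theta,\pi/2)$ is nondecreasing and subadditive. If one of the three projections vanishes, the right side of the triangle inequality is at least 1. Part (b) is the formula for the distance to a ray. For (c), the normalized projections are at distance at most $2\sigma_m(u,u')$, as in (2). ∎

**Lemma 2.** *Let $A,B$ be cones of radii $\rho,\rho'<1$ with $m(A)\le m(B)$. Suppose that $c\in A\cap B$ and $|B|_c\le t|A|_c$. Then $B\subseteq(1+2t)A$. If also $t\rho\le1/8$, then for every $c'\in B$ the ratio $|B|_{c'}/|A|_{c'}$ is within a factor 2 of its value at $c$.*

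*Proof.* Put $g(u)=\|u\|_{m(A)}/\|u\|_{m(B)}$. The ratio of sizes at $u$ is $\rho'/(\rho g(u))$, so $\rho'\le t\rho g(c)$. For $c'\in B$ we have $\sigma_{m(B)}(c,c')\le2\rho'$. Lemma 1(b) gives $\sigma_{m(A)}(c,c')\le2\rho'/g(c)\le2t\rho$, which proves the inclusion. If $t\rho\le1/8$, Lemma 1(c) gives $|g(c')-g(c)|\le4\rho'\le g(c)/2$. ∎

**Lemma 3.** *We have $\Phi\le2^{14}(\mathrm{OPT}+N\rho_0^2)$ and $\sum_nh_n^2\le8\Phi$.*

*Proof.* By (3) and induction, the vector $y$ of Section 4.1 satisfies $\|y-x_{n'}\|\le6\rho'$ on reaching $(n',\rho')$. Later updates multiply $\Gamma_{m_{n'}}y$ by positive numbers. Lemma 1 and (4) therefore show that the final vector lies in every cone served by its path. A path serves a given cone at most once. Hence $\mu(i,\varrho)\ge f_{i,\varrho}$, and $\Phi-N\rho_0^2$ is at most the optimum of the linear program.

Next we turn an arbitrary centroid $c$ into a path. Let $\rho_i$ be the least element of $\mathcal R$ that is at least $e_i(c)$, and put $\xi_i=\rho_i\|c\|_{m_i}$. Consider only devices with $\rho_i\le2^{-6}$. First pick the widest. After picking $n'$, pick the widest $n$ with $\xi_n\le\xi_{n'}/4$, and stop when none exists. Always break ties by least $\xi$, so that the widths strictly decrease.

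In reverse order, the cones $(n,\rho_n)$ of these devices form a path. To see this, take consecutive picks $n',n$ and put $p=\langle c,x_n\rangle$ and $p'=\langle c,x_{n'}\rangle$. Then

$$\|c-px_n\|_{m_n}\le\xi_n,\quad\|c-p'x_{n'}\|_{m_{n'}}\le\xi_{n'},\quad0<p\le\|c\|_{m_n},\quad p'\ge\tfrac12\|c\|_{m_{n'}}.$$

It follows that $\lambda=p/p'$ satisfies (3).

For a considered device $i$, let $n'$ be the narrowest pick with $m_{n'}\ge m_i$. Then $\xi_{n'}<4\xi_i$. Lemma 2 gives $e_i(x_{n'})\le9\rho_i$ and $\rho_{n'}\le8\rho_i\|x_{n'}\|_{m_i}$. Thus the path serves $(i,\varrho)$ for every $\varrho\in\mathcal R$ with $\varrho\ge64\rho_i$. For the other devices, no such $\varrho$ exists.

The unserved radii of any device $i$ therefore contribute at most $\frac43(32\rho_i)^2\le1366(\rho_0^2+8\delta_i(c))$. Applying this to $k$ centroids and taking the infimum proves the first bound.

The second bound holds because either $h_n=\rho_0$ or $z_n(h_n/2)>1/2$. ∎

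**Lemma 4.**

(a) *Let $A,A'$ be the cones of distinct anchors. At every $c\in6\Lambda^2A\cap6\Lambda^2A'$, their sizes differ by a factor greater than $4\Lambda^9$. Consequently, no two nodes conflict.*

(b) *If $v$ tracks $n$ and $T=T_{v,n}$, then $\mu(100T)<1$, and all $c,c'\in T$ satisfy*

$$\frac{|A_v|_c}{2\Lambda}\le|T|_c\le\frac{2|A_v|_c}{\Lambda},\qquad\sigma_{b_v}(c,c')\le\frac{4\rho_v}{\Lambda}.\tag{6}$$

(c) *If $\rho\in\mathcal R$, $\rho\ge h_n$ and $R_n>\Lambda^{12}\rho$, then some bundle tracks $n$ with radius in $[\rho,\Lambda^{11}\rho]$.*

*Proof.* (a) Suppose otherwise. Let $a'$ be the earlier anchor and $a$ the later one. Apply Lemma 2 to $12\Lambda^2S_a$ and $12\Lambda^2S_{a'}$ with $t=4\Lambda^9$. It gives $x_{a'}\in\kappa S_a$ and $R_{a'}\le8\Lambda^9|S_a|_{x_{a'}}$. So $a'$ dominates $a$, a contradiction. Conflicts involving bundles are excluded by construction.

(b) The first part of (6) is Lemma 2 applied to $2A_v$ and $T$ at $x_n$. The second follows because $\|c\|_{b_v}\sigma_{b_v}(c,c')\le2|T|_c$. Lemma 2 also gives $100T\subseteq3A_v$, so (5) proves the mass bound for bundles.

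Now let $v$ be the anchor of device $a$, and suppose that $\mu(100T)\ge1$. Then

$$R_n\le200r_{v,n}\le0.4\,|S_a|_{x_n}.$$

In particular $R_n<R_a$, so $n$ was scanned before $a$. Hence some anchor $a'$ preceding $a$ dominates $n$. Apply Lemma 2 to $4S_a$ and $\kappa S_n$ at $x_n$, with $t=\kappa/10$. It gives $\kappa S_n\subseteq\kappa S_a$ and $|\kappa S_n|_{x_{a'}}\le|\kappa S_a|_{x_{a'}}$. Thus $a'$ dominates $a$, a contradiction.

(c) Both $(n,\Lambda^4\rho)$ and $(n,\Lambda^9\rho)$ are candidates. If either becomes a bundle, we are done. Otherwise let $B=(n,\varrho)$ be either one, and let $v$ be an earlier node that conflicts with it.

If $b_v>m_n$, then $v$ is an anchor. Lemma 2 gives $A_v\subseteq\Lambda^3B$, contradicting $\mu(\Lambda^3B)<1$. So $b_v\le m_n$, and Lemma 2 applied to $2A_v$ and $2B$ gives

$$B\subseteq6\Lambda^2A_v,\qquad\varrho/(2\Lambda^2)\le|A_v|_{x_n}\le2\Lambda^2\varrho.\tag{7}$$

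Suppose that the nodes obtained for both candidates are anchors. By (7), their sizes at $x_n$ lie in $[\Lambda^2\rho/2,\,2\Lambda^6\rho]$ and $[\Lambda^7\rho/2,\,2\Lambda^{11}\rho]$. They are therefore distinct and violate (a).

Hence one of these nodes $v$ is a bundle, and (7) gives $r_{v,n}\in[\rho,\Lambda^{11}\rho]$. The cones $(n,h_n)$ and $\frac12A_v$ lie in $\Lambda^3A_v$, so by (5) they share an atom $c$. Lemma 1(b) gives $\sigma_{b_v}(x_n,c)\le h_n/\|x_n\|_{b_v}\le\rho_v/\Lambda$. Thus $x_n\in A_v$, and $v$ tracks $n$. ∎

**Lemma 5.** *At each anchor, being linked is an equivalence relation. Every $F_v$ is well defined, lies in $A_v$, and contains all atoms of its members' tracking cones. There is a feasible fractional flow of charge at most $8\Phi$.*

*Proof.* At a bundle, each tracking cone $T$ lies in $3A_v$ and so meets $\frac12A_v$ by (5). Then (6) gives $T\subseteq A_v$.

At an anchor, let $T,T'$ be tracking cones that share an atom, with $m(T)\le m(T')$. By (6), their sizes at that atom are within a factor 4. Lemma 2 gives $T'\subseteq9T$, and $|T'|_c\le8|T|_c$ for all $c\in T'$.

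Suppose that $T_1$ is linked to $T_2$, and $T_2$ to $T_3$. If $T_2$ is the narrowest, all three lie in $9T_2$. Otherwise assume by symmetry that $T_1$ is the narrowest. An atom $c\in T_2\cap T_3$ lies in $9T_1$ and has $|T_3|_c\le32|T_1|_c$, so all three cones lie in $73T_1$. In both cases their union has mass less than 1 by Lemma 4(b). Since $T_1$ and $T_3$ each have mass at least $1/2$, they share an atom. This proves transitivity.

For a class $K$ with narrowest cone $T$, we have $U_K\subseteq9T$, so $\mu(U_K)<1$. If $U_K$ meets $\frac12A_v$, two applications of (6) give $U_K\subseteq A_v$. Enough filler exists because $\mu(\frac12A_v)\ge1$.

Now send the mass of every atom along its own arcs. This flow is feasible, and each member contributes $r_{v,n}^2z_n(r_{v,n})$ to its charge. Nonmembers contribute only through filler atoms. The tracked devices whose cones contain a given filler atom belong to one class, whose atoms meet $\frac12A_v$. By the choice of $K$, all nonmembers at $v$ together contribute at most

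$$(1-\mu(U_K))\,\omega(K)\le\sum_{n\in K}r_{v,n}^2z_n(r_{v,n}).$$

For fixed $n$, the radii with which different nodes track $n$ differ by factors greater than $\Lambda^2$, because nodes do not conflict. Rounding these radii down to $\mathcal R$ shows that the members contribute at most $4\Phi$ in total. The nonmembers contribute no more than the members. ∎

**Lemma 6.** *The splicing rule is well defined along every directed walk, with positive rescalings and $q_i\ge b_{v_i}$. Moreover,*

$$s_i/2\le|A_{v_i}|_{c_i}\le2s_i,\qquad s_{i+1}\ge\Lambda^2|A_{v_i}|_{c_i},\qquad\|y_i-c_i\|\le\sum_{l\le i}2s_l\le3s_i.\tag{8}$$

*The network of Section 4.3 is acyclic.*

*Proof.* Both $c_{i-1}$ and $c_i$ lie in $A_{v_i}$, so Lemma 1 gives $q_i\ge b_{v_i}$. The rescaling is positive because $2s_i<\|c_{i-1}\|_{q_i}$. After rescaling, $\|c_{i-1}-c_i\|_{q_i}\le2s_i$. Hence $|A_{v_i}|_{c_i}$ differs from $s_i$ by at most $2\rho_{v_i}s_i$, which gives the first claim in (8).

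The second claim holds because $c_i$ visits its nodes by increasing size and nodes do not conflict. The third follows from $\|y_i-c_i\|\le\|y_{i-1}-c_{i-1}\|+2s_i$ and the geometric growth of $s_i$.

Suppose that there is a directed cycle. Traverse it from a node $v_1=v_{L+1}$ of least width $b$. All $q_i$ are at least $b$, so $\|c_L\|_b\le\|c_0\|_b+3s_L$. Multiplying by $\rho_{v_1}$ gives $s_{L+1}\le s_1+3\rho_{v_1}s_L\le2s_L$, contrary to (8). ∎

**Lemma 7.** *Suppose that a path of the integral flow leaves node $v_i$ on $c_i$, and that $m_n\ge b_{v_i}$. Put $\alpha=|A_{v_i}|_{c_i}/\|c_i\|_{m_n}$, and assume $e_n(c_i)\le\alpha$ and $h_n\le\alpha$. Then either $e_n(y_L)\le7\alpha$, or $n$ is charged at a node that tracks it with radius at least $\alpha$.*

*Proof.* By (8) and Lemma 1, $e_n(y_i)\le\alpha+3s_i/\|c_i\|_{m_n}\le7\alpha$. If $q_l\ge m_n$ for all $l>i$, then $\Gamma_{m_n}y_L=\Gamma_{m_n}y_i$ and we are done.

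Otherwise take the first $l>i$ with $q_l<m_n$. Write $v=v_l$, $b=b_v<m_n$, $c=c_{l-1}$ and $g=\|c\|_b/\|c\|_{m_n}$. By the choice of $l$, we have $\|c-c_i\|_{m_n}\le3s_{l-1}$. The Lipschitz property in Lemma 1(b) gives

$$\|c\|_{m_n}e_n(c)\le2s_i+3s_{l-1}\le10s_l/\Lambda^2.$$

Since $s_l=\rho_vg\|c\|_{m_n}$, this says that $e_n(c)\le10\rho_vg/\Lambda^2$.

Lemma 1(b) now gives $\sigma_b(c,x_n)\le\rho_v$, so $x_n\in2A_v$. Lemma 1(c) gives $\|x_n\|_b\ge g/2$, so

$$r_{v,n}\ge\rho_vg/(2\Lambda)\ge e_n(c).$$

Also $\|c\|_{m_n}\ge s_l\ge6s_{l-1}$, and therefore $\|c\|_{m_n}\le2\|c_i\|_{m_n}$. Consequently,

$$r_{v,n}\ge\frac{s_l}{2\Lambda\|c\|_{m_n}}\ge\frac{\Lambda^2|A_{v_i}|_{c_i}}{4\Lambda\|c_i\|_{m_n}}\ge\alpha\ge h_n.$$

Thus $v$ tracks $n$, and the path enters $v$ on an atom of $T=T_{v,n}$.

If $c_l$ were in $T$, then (6) would give $\|c\|_{m_n}\sigma_{m_n}(c,c_l)\le2|T|_c\le2s_l$, contradicting $q_l<m_n$. So the only path through $v$ enters inside $T$ and leaves outside it. Device $n$ is therefore charged, whether or not it is a member. ∎

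**Theorem 1.** *There is an absolute constant $C$ with the following property. For any nonzero models of nested widths, any $1\le k\le N$ and any $\varepsilon\in(0,1)$, SlimSplice with a suitable $\rho_0$ returns a set $\mathcal C$ of at most $k$ centroids such that*

$$\mathbb D(\mathcal C)\le C\cdot\mathrm{OPT}+\varepsilon.$$

*It is deterministic and uses $\mathrm{poly}(N,d,\log(1/\varepsilon))$ operations. Cluster sizes are unconstrained.*

*Proof.* Put $E_n=\min_{c\in\mathcal C}e_n(c)$. We first show that every device satisfies

$$E_n\le\Lambda^{13}R_n.\tag{9}$$

For an anchor device $a$, apply Lemma 7 at its node, where $\alpha=2R_a$. By Lemma 4(b), no node tracks $a$ with radius at least $R_a$. Hence $E_a\le14R_a$. If $a$ dominates $n$, Lemma 1 gives

$$E_n\le e_n(x_a)+E_a/\|x_a\|_{m_n}\le15\kappa R_n.$$

This proves (9) for all scanned devices. For the others it follows from $E_n\le1$.

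Let $r_n^*$ be the largest radius at which $n$ is charged, or 0 if it is never charged. Flow integrality and Lemma 5 give $\sum_n(r_n^*)^2\le8\Phi$. Let $\bar\rho_n$ be the least element of $\mathcal R$ with $\bar\rho_n\ge h_n$ and $\bar\rho_n>r_n^*$. Then $\bar\rho_n\le\max(h_n,2r_n^*)$, so Lemma 3 gives $\sum_n\bar\rho_n^2\le40\Phi$.

We claim that $E_n\le\Lambda^{25}\bar\rho_n$. If $R_n\le\Lambda^{12}\bar\rho_n$, this follows from (9). Otherwise, Lemma 4(c) supplies a bundle $v$ that tracks $n$ with radius $r\in[\bar\rho_n,\Lambda^{11}\bar\rho_n]$. Device $n$ is a member of $v$ and is not charged there, so a path leaves $v$ on an atom of $T_{v,n}$. By (6), Lemma 7 applies with $\alpha\in[\Lambda r/2,\,2\Lambda r]$. Since $\alpha>r_n^*$, it gives $E_n\le14\Lambda r$, which proves the claim.

Combining the claim with (2) and Lemma 3,

$$\mathbb D(\mathcal C)\le80\Lambda^{50}\Phi\le2^{521}(\mathrm{OPT}+N\rho_0^2).$$

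Take $C=2^{521}$, and let $\rho_0$ be the largest power of two with $CN\rho_0^2\le\varepsilon$. Then $|\mathcal R|=O(1+\log(N/\varepsilon))$, so both networks have polynomial size. The linear program has rational data of polynomial length, and minimum-cost flow is strongly polynomial [7]. ∎

The cosine problem also captures its Euclidean counterpart.

**Corollary 1.** *Let $p_1,\dots,p_N$ have nested widths and be scaled so that $\|p_n\|\le1$. Let $\mathrm{OPT}_E$ be the optimum of $\sum_n\min_{c\in\mathcal C}\|p_n-c\|_{m_n}^2$ over $|\mathcal C|\le k$. A solution of cost at most $676\,C\cdot\mathrm{OPT}_E+\varepsilon$ can be found with $\mathrm{poly}(N,d,\log(1/\varepsilon))$ operations.*

*Proof.* Add one coordinate to all masks and put $w_n=(1,p_n)$. Lemma 1(b) gives $e_n((1,c))\le\|p_n-c\|_{m_n}$, so $\mathrm{OPT}\le2\,\mathrm{OPT}_E$.

We convert each cosine centroid $y$ into a vector $c$ with $\|p_n-c\|_{m_n}\le13e_n(y)$ for all $n$. Call $n$ *close* if $e_n(y)\le1/4$. If no device is close, take $c=0$.

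For a close device, some $\lambda\ge0$ satisfies $\|w_n-\lambda y\|_{m_n}\le\sqrt2e_n(y)$. The added coordinate of $y$ is then positive, so we may normalize $y=(1,y')$. Now $|1-\lambda|\le\sqrt2e_n(y)$, which gives $\|p_n-y'\|_{m_n}\le5e_n(y)$. Let $c$ be $y'$ truncated to the largest width of a close device. Then $\|c\|\le9/4$, so every other device has $\|p_n-c\|_{m_n}\le13/4\le13e_n(y)$.

Apply (2) and Theorem 1 with $\varepsilon/338$. ∎

## 6 Limits of Approximation

**Impact of the Cluster Size Rule.** FedSNN asks for at least $M$ devices in each cluster, so that every cluster can train every width. This rule cannot be added to Theorem 1 unless P = NP.

**Theorem 2.** *Let $M$ be part of the input. Consider partitions into at most $k$ clusters, each with at least $M$ devices and one centroid. It is NP-hard to distinguish instances whose infimal total cosine distance is 0 from those where it is at least $2-\sqrt2$. This holds even if the devices use only three of the widths.*

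*Proof.* We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [8]. Its input is three lists of positive integers $\nu_{l,i}$, where $l\le3$ and $i\le k$, with total sum $kM$. It asks whether they can be partitioned into triples of sum $M$, each containing one number from each list.

Use an SNN in which each of the $M$ widths adds $k$ coordinates. Let $u_{l,i}$ be the $i$th unit vector added at width $l$. Create a group of $\nu_{l,i}$ devices with width $l$ and model $u_{l,i}$.

A solution gives $k$ clusters of size $M$. For a triple $(i,i',i'')$, the cost of the centroid $u_{1,i}+tu_{2,i'}+t^2u_{3,i''}$ tends to 0 as $t\to\infty$.

Conversely, two orthogonal models of the same width in one cluster cost at least $2-\sqrt2$. A cheaper partition must therefore separate the $k$ groups of each width. Each cluster then contains exactly one whole group of each of the three widths. The $k$ cluster sizes are at least $M$ and sum to $kM$, so they all equal $M$. ∎

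**Necessity of a Constant Loss.** Awasthi *et al.* [9] show that Euclidean $k$-means is NP-hard to approximate within some constant greater than 1. This transfers to (1) already for $M=1$. The best cosine cost of a cluster $Q$ is $|Q|-\|\sum_Qx_n\|$, and the $k$-means cost of its vectors $x_n$ is this quantity times $1+\|\sum_Qx_n\|/|Q|$. For $w_n=(1,p_n)$ with $\|p_n\|\le\eta$, this factor is $2-O(\eta^2)$. The pairwise distances of the $x_n$, which determine their $k$-means cost, equal those of the $p_n$ up to a factor $1+O(\eta^2)$. Hence $C$ cannot be made arbitrarily close to 1 in polynomial time unless P = NP.

## 7 Related Works

**Clustering in Federated Learning.** Clustering by cosine similarity is known as spherical $k$-means [10]. Sattler *et al.* [11] use this similarity to group clients that share one architecture. HeteroFL [12] trains nested sub-models and averages them region by region. FedSNN [2] combines these ideas and is the source of objective (1).

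**Clustering with Missing Entries.** Gao *et al.* [13] model incomplete points as affine subspaces, and Lee and Schulman [3] prove hardness for general patterns. The closest guarantees to ours are for Euclidean $k$-means with at most $\Delta$ missing entries per point. Eiben *et al.* [4] obtain a $(1+\epsilon)$-approximation in time $2^{\mathrm{poly}(k,\Delta,1/\epsilon)}N^2d$. Cho and Oh [5] and Braverman *et al.* [6] reduce the dependence on $N$ to linear or nearly linear. These results allow arbitrary masks and give better ratios for small $k$ and $\Delta$. Ours requires nested masks, but is polynomial for unbounded $k$ and $\Delta$ and covers cosine distance.

**Rounding Techniques.** Our anchors adapt the greedy filtering of Plesník [14]. Balls holding half a unit of fractional mass, and bundles, come from $k$-median rounding [15], [16]. The idea of routing fractional centers through balls of geometrically separated radii and rounding by minimum-cost flow is due to Bajpai *et al.* [17], who use it for metric priority $k$-center with outliers. In a metric space, one point near the smallest ball serves a whole path. That fails for nested widths, which is why we need splicing, the charges of Lemma 5, and the acyclicity argument of Lemma 6.

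## 8 Conclusion

Without size constraints, models of nested widths can be clustered by cosine distance within an absolute constant factor, up to an arbitrarily small additive error, however many widths there are. FedSNN's minimum cluster size rules out every approximation factor when the number of widths is part of the input, unless P = NP. Finding a practical constant, and settling the size-constrained problem for a fixed number of widths, remain open.
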